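\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{corrol}[theo]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Oracle Risk of Sums of Separable\\ Operator-valued Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple operator-valued kernel learning combines separable kernels $G_k(x,z)T_k$, and was proposed in part to learn the latency between an input and an output curve. This paper determines how accurate ridge regression with such a combination can be. We consider a fixed design, white Gaussian noise of level $\sigma$ on an output grid of any size, and kernels and weights that may depend on the target but not on the noise. For every target matrix of norm at least $\sigma$, the smallest total risk is, up to universal constants, $\min_{J\ge1}(\sigma^2J+\sigma\tau_J)$, where $\tau_J$ is the Frobenius distance from the target to rank $J$. With one output operator it is of order $\min_{J\ge0}(\sigma^2J^2+\tau_J^2)$. For singular values that decay like $j^{-\beta}$, with $\beta\ge1$ and $\beta\ne3/2$, we find its order for every number $m$ of operators. In particular, for a pure delay of $n$ Gaussian curves with Brownian spectral decay on at least $n$ grid points, the best mean squared error is with high probability of order $n^{-1/3}m^{-2/3}+n^{-2/3}$, whereas a non-separable kernel attains $1/n$. The lower bounds extend to weights learned by any rule, if the number of kernels times a logarithm is small compared with the total risk over $\sigma^2$. They also extend to prediction at new inputs, for a fixed bounded kernel with regularization at least of order $1/n$.
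\end{abstract}

\noindent\textbf{Key-words:} operator-valued kernels, multiple kernel learning, functional regression, oracle risk, lower bounds.

\section{Introduction}

Kernel methods for vector-valued and function-valued outputs require a kernel whose values are operators on the output space~\cite{MP05}. The usual choice is a separable kernel $G(x,z)T$, in which a scalar kernel $G$ compares the inputs and a positive operator $T$ couples the outputs. Sums of such kernels are the next most common choice, and are known in geostatistics as the linear model of coregionalization~\cite{ARL12}.

Kadri, Rakotomamonjy, Bach and Preux~\cite{KRBP12} introduced multiple operator-valued kernel learning (MovKL), which fits the weights of a combination $\sum_k d_kG_k(x,z)T_k$ together with the regression function. Their motivation came from brain-computer interfaces, where a finger movement follows the cortical signal after an unknown latency, and they hoped that a combination of kernels would learn this latency. They distinguish two cases. When all the kernels share one operator, the ridge equations are solved by diagonalization. When there are several operators, they resort to nested iterative methods. Their experiments use three operators.

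In this paper, we ask how far this approach can be improved by a better choice of kernels. What is gained from each additional operator, and how well can any such combination fit a delay? To answer these questions, we let an oracle that knows the target choose the scalar kernels, the operators, the weights and the regularization. For scalar outputs this leaves nothing to study, because the kernel $f(x)f(z)$ learns $f$ at the parametric rate. For functional outputs it leaves a nontrivial risk, which depends only on the singular values of the target.

Several works have extended the learning of separable kernels~\cite{DOGP11,SML13}. It is well known that their sums take only symmetric values, and so cannot represent the cross-covariance produced by a delay~\cite{Wac03}. Huusari and Kadri~\cite{HK21} introduced entangled kernels to go beyond separability, and proved generalization upper bounds for them. These facts do not bound the risk of separable kernels from below, since a kernel need not match a covariance in order to predict well. Minimax and saturation bounds for vector-valued regression~\cite{CDV07,LMMG23,MSMGL24} concern a given kernel. Lower bounds that hold for all kernels, such as those of~\cite{KMS20}, rely on a large family of targets. The closest work to ours is that of Solnon~\cite{Sol13}, who builds on~\cite{SAB12} to compute fixed-design oracle risks for a given scalar kernel and a two-parameter family of output matrices. In contrast, we fix a single target and optimize over all scalar kernels and all output operators.

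Our contributions are the following:
\begin{itemize}
\item for every target above the noise level, we determine the fixed-design oracle risk up to constants, with one operator and with arbitrarily many (Section~\ref{sec:all}),
\item for singular values of order $j^{-\beta}$, with $\beta\ge1$ and $\beta\neq3/2$, we determine it for every number of operators (Section~\ref{sec:m}),
\item we extend the lower bounds to learned weights over dictionaries of moderate size, and separately to random design for fixed bounded kernels with regularization at least of order $1/n$ (Section~\ref{sec:ext}),
\item we deduce sharp rates for a pure delay. For inputs with Brownian spectral decay, the best mean squared error is of order $n^{-1/3}$ with any fixed number of operators. The best rate overall is $n^{-2/3}$, and reaching it takes of order $\sqrt n$ operators (Section~\ref{sec:lat}).
\end{itemize}

\section{Problem Setting}

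We first fix the observation model, and then describe the classes of kernels over which the risk is optimized.

\subsection{Notations and Preliminaries}

The inputs $x_1,\dots,x_n$ are distinct points of a space $\mathcal G_x$. The outputs belong to $\mathcal G_y=L^2(\Omega)$, where $\Omega$ is a set of $p$ points, and we identify $\mathcal G_y$ isometrically with $\R^p$. We observe
\[
y_i=f(x_i)+\sigma W_i,\qquad i=1,\dots,n,
\]
where $\sigma>0$ and the $W_i$ are independent standard Gaussian vectors. Stacking the observations as rows gives $Y=F+\sigma W$ in $\R^{n\times p}$.

We write $\|\cdot\|$ for the Euclidean, Frobenius and Hilbert--Schmidt norms, and $\|\cdot\|_\op$ for the operator norm. The singular values of a matrix $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, continued by zeros. We set
\[
s_j=s_j(F),\qquad \tau_J^2=\sum_{j>J}s_j^2 .
\]
The product $A\otimes B$ acts on $\R^{n\times p}$ by $X\mapsto AXB^\top$. The operator $X\mapsto\langle E',X\rangle E$ is written $|E\rangle\langle E'|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, which are universal unless stated otherwise. They never depend on $n$, $p$ or the number of kernels.

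\subsection{MovKL and its Oracle Risk}

Given operator-valued kernels $K_1,\dots,K_M$ with reproducing kernel Hilbert spaces (RKHSs) $\mathcal F_k$, and $1\le r\le\infty$, MovKL solves
\begin{equation}\label{eq:movkl}
\min_{d\ge0,\ \|d\|_r\le1}\ \min_{f_k\in\mathcal F_k}\ \frac1n\sum_{i=1}^n\Big\|y_i-\sum_kf_k(x_i)\Big\|^2+\lambda\sum_k\frac{\|f_k\|_{\mathcal F_k}^2}{d_k}.
\end{equation}
Let $\K_k=[K_k(x_i,x_j)]_{i,j}$ be the block kernel matrices. For given weights, the fitted values are $\widehat F=\K(I+\K)^{-1}Y$, where $\K=(n\lambda)^{-1}\sum_kd_k\K_k$. If $\K$ does not depend on the noise and has eigenvalues $\kappa_l$, the total risk is
\begin{equation}\label{eq:risk}
\risk(\K,F)=\E\|\widehat F-F\|^2=\|(I+\K)^{-1}F\|^2+\sigma^2\sum_l\Big(\frac{\kappa_l}{1+\kappa_l}\Big)^2 .
\end{equation}
The mean squared error is the total risk divided by $n$.

\begin{de}(oracle risk with $m$ operators)\\
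Let $\mathcal S_m$ be the set of sums $\sum_{k=1}^m\mathbf G_k\otimes T_k$, with positive semidefinite $\mathbf G_k\in\R^{n\times n}$ and $T_k\in\R^{p\times p}$, and let $\mathcal S_\infty=\bigcup_m\mathcal S_m$. The oracle risk is
\[
R_m(F)=\inf_{\K\in\mathcal S_m}\risk(\K,F).
\]
\end{de}

Since the inputs are distinct, every such $\mathbf G_k$ is the Gram matrix of a scalar kernel. Terms that share an operator can be merged. Hence $m$ counts the distinct operators, whatever the number of scalar kernels. Case~1 of~\cite{KRBP12} corresponds to $m=1$, and the experiments of that paper to $m=3$. Our lower bounds hold for a larger class.

\begin{de}(symmetric-valued kernel matrices)\\
Let $\mathcal K_m$ be the set of positive semidefinite block matrices whose $p\times p$ blocks all lie in some linear space of symmetric matrices of dimension at most $m$. Let $\mathcal K_\infty=\bigcup_m\mathcal K_m$.
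\end{de}

Clearly $\mathcal S_m\subset\mathcal K_m$. Without any constraint on the kernel, the oracle risk would be at most $\sigma^2$, as one sees by taking $\K=t|F\rangle\langle F|$ with $t\to\infty$.

\section{Characterizing the Oracle Risk}

We now state the results and explain the ideas behind them. Complete proofs are given in the appendix.

\subsection{Arbitrarily many operators}\label{sec:all}

\begin{theo}(oracle risk of sums of separable kernels)\label{th:all}\\
Suppose that $\|F\|\ge\sigma$, and let $\mathcal A(F)=\min_{J\ge1}(\sigma^2J+\sigma\tau_J)$. Then
\[
\mathcal A(F)\lesssim\inf_{\K\in\mathcal K_\infty}\risk(\K,F)\le R_\infty(F)\le4\mathcal A(F).
\]
\end{theo}

The obvious construction gives one kernel to each of the first $J$ singular directions and discards the others. Its risk is $\sigma^2J+\tau_J^2$. The theorem shows that $\tau_J^2$ can be replaced by $\sigma\tau_J$, and that nothing better is possible. The improvement comes from averaging many rank-one separable kernels with small weights, so that they add up along the tail of $F$ and remain small in the other directions.

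For the lower bound, a small variance in~\eqref{eq:risk} means that $\K$ is the sum of a low-rank operator and an operator of small Hilbert--Schmidt norm. The low-rank part may be arbitrarily large, and its eigenvectors may be matrices of full rank. The main step is to show that it can nevertheless be removed by discarding a few input and output directions.

\begin{prop}(removing the low-rank part)\label{pr:struct}\\
Let $\K\in\mathcal K_m$ and $\rho,\nu>0$. Suppose that $\K=L+N$, with $L\succeq0$, $\rank L\le\rho$ and $\|N\|\le\nu$. Then there are orthogonal projections $P$ on $\R^n$ and $Q$ on $\R^p$, each of corank at most $\min\{2\rho,4\sqrt{m\rho}\}$, such that
\[
\|(P\otimes Q)\K\|\le3\nu .
\]
\end{prop}

When $N=0$, a corank of at most $\rho$ follows from a result of quantum information theory: the rank of a state with positive partial transpose is at least that of its marginals~\cite{HSTT03}. Here we need a version that is stable under perturbation, with an error that depends neither on $\|L\|$ nor on the dimensions.

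\subsection{A given number of operators}\label{sec:m}

\begin{theo}(lower bounds with $m$ operators)\label{th:m}\\
Suppose that $\|F\|\ge\sigma$, and let $\mathcal B(F)=\min_{J\ge0}(\sigma^2J^2+\tau_J^2)$. Then $R_1(F)\le\mathcal B(F)$, and every $\K\in\mathcal K_m$ satisfies
\begin{align}
\risk(\K,F)&\gtrsim\mathcal B(F)/m^2,\label{eq:B}\\
\risk(\K,F)&\gtrsim\min\Big\{js_j^2,\ \frac{\sigma j^{3/2}s_j}{m},\ \frac{\sigma^2j^2}{m}\Big\}\qquad\text{for all }j\ge1.\label{eq:j}
\end{align}
\end{theo}

Thus, for every such target, a fixed number of operators improves on the best single separable kernel by at most a constant factor. For polynomially decaying singular values we obtain the exact dependence on $m$.

\begin{theo}(sharp trade-off)\label{th:power}\\
Let $\beta\ge1$ with $\beta\ne3/2$, and let $h\ge1$ and $c_1,c_2>0$. Suppose that $\|F\|\ge\sigma$ and
\[
s_j\le c_2\sigma\sqrt h\,(h/j)^\beta\quad\text{for all }j,\qquad
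s_j\ge c_1\sigma\sqrt h\,(h/j)^\beta\quad\text{for }j\le2h^2 .
\]
Then, for all $m\ge1$,
\[
R_m(F)\asymp\sigma^2\Big(h+\frac{h^2}{m^\gamma}\Big),\qquad\text{where }\gamma=\min\Big\{1,\frac{4\beta-2}{2\beta+1}\Big\}.
\]
The constants depend only on $\beta,c_1,c_2$. The lower bound holds for every $\K\in\mathcal K_m$.
\end{theo}

The natural way to use $m$ operators is to split the leading singular directions into $m$ groups and fit each group with one kernel. This gives a risk of order $\sigma^2(J+J^2/m)+\tau_J^2$, and hence only the exponent $(2\beta-1)/(2\beta+1)$ in place of $\gamma$. The optimal construction instead couples many weak singular directions to a few strong ones. The residual on the strong directions then generates the fit on the weak ones.

\subsection{Learned weights and new inputs}\label{sec:ext}

The preceding results concern weights that are independent of the noise, and the error at the observed inputs. We relax these two restrictions one at a time.

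\textbf{Case 1: learned weights.} The following bound holds for any selection rule. It covers~\eqref{eq:movkl} for every $r$, with $\lambda$ chosen by cross-validation or in any other way.

\begin{prop}\label{pr:learn}
Let $\K_1,\dots,\K_M\succeq0$, $\K_d=\sum_kd_k\K_k$ and $S_d=\K_d(I+\K_d)^{-1}$. There is a universal constant $C$ such that every measurable rule $\hat d(Y)\in[0,\infty)^M$ satisfies
\[
\big(\E\|S_{\hat d}Y-F\|^2\big)^{1/2}\ge\inf_{d\ge0}\risk(\K_d,F)^{1/2}-C\sigma\sqrt{M\log(1+np+\|F\|/\sigma)} .
\]
\end{prop}

\textbf{Case 2: new inputs.} Suppose now that $x,x_1,\dots,x_n$ are independent draws from a distribution $\pi$ on a separable metric space, and are independent of the noise. Let $f$ be square integrable.

\begin{prop}\label{pr:random}
Let $K$ be a fixed measurable kernel with a separable RKHS, whose values lie in an $m$-dimensional space of symmetric matrices. Let $\hat f$ be the ridge estimator with a fixed $\lambda>0$ such that $n\lambda\ge2\sup_z\|K(z,z)\|_\op$. Define the $s_j^2$ as the eigenvalues of $n\E[f(x)f(x)^\top]$, and suppose that $\sum_js_j^2\ge\sigma^2$. Then $n\E\|\hat f(x)-f(x)\|^2$ satisfies the lower bounds of Theorems~\ref{th:all} and~\ref{th:m}. It also satisfies that of Theorem~\ref{th:power}, under the assumptions made there on the $s_j$.
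\end{prop}

\section{Learning a Latency}\label{sec:lat}

To see what these results mean for the application in~\cite{KRBP12}, we consider the simplest model of a latency. Let $\Omega=\mathbb Z/p\mathbb Z$ with $p\ge n$, let $\mathcal G_x=\mathcal G_y$, and let $(U_\Delta x)(t)=x(t-\Delta)$. The target is $f=U_\Delta$, and $\sigma$ is fixed. The inputs are independent copies of a centered Gaussian curve whose covariance has eigenvalues $\omega_j\asymp j^{-2\beta}$, $j\le p$, where $\beta\ge1$ and $\beta\ne3/2$. The value $\beta=1$ is the decay of Brownian motion and of the Ornstein--Uhlenbeck process. In this section, constants may depend on $\beta$, $\sigma$ and the constants in $\omega_j\asymp j^{-2\beta}$. Set
\[
\varepsilon_{n,m}=n^{-\frac{2\beta-1}{2\beta+1}}\,m^{-\gamma}+n^{-\frac{2\beta}{2\beta+1}} .
\]

\begin{corrol}\label{co:lat}
For large enough $n$, with probability at least $1-Ce^{-cn}$ over the inputs, the following statements hold for all $\Delta$, $m$ and $M$.
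\begin{enumerate}[i.]
\item The oracle mean squared error is $R_m(F)/n\asymp\varepsilon_{n,m}$.
\item Take any $M$ separable kernels with at most $m$ distinct operators, where $M\log p\le c\,n\varepsilon_{n,m}$. For any rule that selects the weights and $\lambda$, the mean squared error is at least $c\,\varepsilon_{n,m}$.
\item Take $M$ candidate lags $\Delta_k$, one of which is $\Delta$, and the kernels $K_k(x,z)=(U_{\Delta_k}x)(U_{\Delta_k}z)^\top$. For every $r$, the solution of~\eqref{eq:movkl} with $n\lambda=\sigma^2$ has mean squared error at most $(4M+2)\sigma^2/n$.
\end{enumerate}
\end{corrol}

\begin{proof}
Since $U_\Delta$ is orthogonal, $F$ has the singular values of $Z\,\mathrm{diag}(\sqrt{\omega_j})$, where $Z$ is a standard Gaussian $n\times p$ matrix. Two events hold with probability at least $1-Ce^{-cn}$. First, the first $\lfloor n/4\rfloor$ columns of $Z$ have smallest singular value at least $\sqrt n/4$~\cite{DS01}. Second, by chi-square tail bounds, for every $k\ge0$ the columns with index in $[2^k,2^{k+1})$ have total squared norm at most $2^{k+1}n$.

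The first event gives $s_j\gtrsim\sqrt n\,j^{-\beta}$ for $j\le n/4$. The second gives $\tau_J^2\lesssim n(J+1)^{1-2\beta}$ for $J\ge0$, and so $s_j^2\le2\tau^2_{\lfloor j/2\rfloor}/j\lesssim nj^{-2\beta}$. Theorem~\ref{th:power} applies with $h=n^{1/(2\beta+1)}$, because $2h^2\le n/4$ for large $n$. This proves (i), and (ii) follows from Proposition~\ref{pr:learn}.

For (iii), $\mathcal F_k$ consists of the multiples of $U_{\Delta_k}$, which has norm one. The target is therefore feasible with penalty $\lambda$, so $\|Y-\widehat F\|^2\le\|Y-F\|^2+\sigma^2$. Both $F$ and $\widehat F$ lie in a fixed space of dimension at most $M$. If $\Pi$ is the projection onto that space, we get $\|\widehat F-F\|^2\le2\sigma\|\Pi W\|\,\|\widehat F-F\|+\sigma^2$. Hence $\|\widehat F-F\|^2\le4\sigma^2\|\Pi W\|^2+2\sigma^2$, and we take expectations.
\end{proof}

Table~\ref{tab} summarizes the case $\beta=1$. The lower bounds hold even if the dictionary is designed with knowledge of the lag. Part (iii) shows that the loss is caused by the separable form of the kernels: with other kernels, the same objective reaches the parametric rate over a fixed set of candidate lags.

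\begin{table}[ht]
\centering
\caption{Order of the fixed-design mean squared error for a pure delay, with $\beta=1$. The first three rows are sharp oracle rates. The last row is an upper bound.}\label{tab}
\medskip
\begin{tabular}{lc}
\textbf{Kernels}&\textbf{Mean squared error}\\\hline\\[-0.25cm]
Separable, a fixed number of operators&$n^{-1/3}$\\
Separable, $m\le\sqrt n$ operators&$n^{-1/3}m^{-2/3}$\\
Separable, arbitrarily many operators&$n^{-2/3}$\\
Non-separable, a fixed set of candidate lags&$n^{-1}$
\end{tabular}
\end{table}

\section{Conclusion}

We have characterized the fixed-design oracle risk of sums of separable kernels under white noise, for every target above the noise level. For a range of polynomial spectra, we have also found its exact order in the number of output operators. The kernels that attain these risks depend on the target, so they establish sharpness and are not practical estimators. Our bounds leave room for constant-factor gains from a few operators, such as those observed in~\cite{KRBP12}. They do not cover learned weights over dictionaries too large for Proposition~\ref{pr:learn}, or the error at new inputs when the weights are learned from the same sample. It would be interesting to settle these cases, and to find the dependence on $m$ for general spectra.

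\section*{Appendix}
\appendix

Throughout the appendix, we rescale so that $\sigma=1$.

\section{Removing the Low-rank Part}

In this section we prove Proposition~\ref{pr:struct}. The first step rescales a few output directions so that a given space of matrices is spread out over $\R^p$. It is a matrix version of the leverage-score reweighting of Cohen et al.~\cite{CLMMPS15}, which uses diagonal weights, and is related to Forster's transform~\cite{For02}.

\begin{lem}\label{le:scale}
Let $\mathcal L\subset\R^{n\times p}$ be a subspace of dimension at most $\rho$, and let $\theta>0$. There is a symmetric matrix $B$, with $0\preceq B\preceq I$ and $\rank(I-B)\le\rho/\theta$, such that every orthonormal family $(E_i)$ in $\mathcal LB=\{XB:X\in\mathcal L\}$ satisfies $\sum_iE_i^\top E_i\preceq\theta I$.
\end{lem}

\begin{proof}
If $\mathcal L=\{0\}$, take $B=I$. Otherwise let $(A_i)$ be a basis of $\mathcal L$. For $Z\succeq0$ and $\epsilon>0$, define
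\[
H(Z)_{ij}=\tr(A_iZA_j^\top),\qquad
\Theta_\epsilon(Z)=\sum_{i,j}\big[(\epsilon I+H(Z))^{-1}\big]_{ij}\,Z^{1/2}A_i^\top A_jZ^{1/2}.
\]
Diagonalizing the Gram matrix $H(Z)$ gives
\[
\Theta_\epsilon(Z)=\sum_i\frac{h_i}{\epsilon+h_i}E_i^\top E_i,
\]
where the $h_i$ are its nonzero eigenvalues and $(E_i)$ is an orthonormal basis of $\mathcal LZ^{1/2}$. Thus $\tr\Theta_\epsilon(Z)\le\rho$. As $\epsilon\downarrow0$, the matrix $\Theta_\epsilon(Z)$ increases to $\sum_iE_i^\top E_i$, a sum that does not depend on the choice of orthonormal basis.

The function $\log\det(\epsilon I+H(Z))-\theta\log\det Z$ tends to infinity as $\det Z\to0$. It therefore has a minimizer $Z_\epsilon$ on $\{0\prec Z\preceq I\}$. Its gradient there is $-\Lambda$, where
\[
\Lambda=Z_\epsilon^{-1/2}\big(\theta I-\Theta_\epsilon(Z_\epsilon)\big)Z_\epsilon^{-1/2}.
\]
Every negative semidefinite direction is feasible, so $\Lambda\succeq0$. The direction $I-Z_\epsilon$ is also feasible, so $\tr(\Lambda(I-Z_\epsilon))\le0$, which forces $\Lambda(I-Z_\epsilon)=0$. It follows that $\Theta_\epsilon(Z_\epsilon)\preceq\theta I$, with equality on the range of $I-Z_\epsilon$. Taking traces gives $\rank(I-Z_\epsilon)\le\rho/\theta$.

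Let $Z$ be a limit point of $Z_\epsilon$ as $\epsilon\to0$. The rank bound passes to the limit. For fixed $\epsilon'$ and $\epsilon\le\epsilon'$, we have $\Theta_{\epsilon'}(Z_\epsilon)\preceq\Theta_\epsilon(Z_\epsilon)\preceq\theta I$. By continuity, $\Theta_{\epsilon'}(Z)\preceq\theta I$. Letting $\epsilon'\to0$ shows that $B=Z^{1/2}$ has the required properties.
\end{proof}

We use two standard rearrangements of an operator $X$ on $\R^{n\times p}$. They are the partial transpose~\cite{Per96} and the realignment~\cite{VLP93}:
\[
X^\Gamma_{(i,a),(j,b)}=X_{(i,b),(j,a)},\qquad X^R_{(i,j),(a,b)}=X_{(i,a),(j,b)} .
\]
Both preserve the Hilbert--Schmidt norm. The realignment of $A\otimes B$ has rank at most one. That of $|V\rangle\langle E|$ is the map $Z\mapsto VZE^\top$ from $\R^{p\times p}$ to $\R^{n\times n}$.

\medskip
\begin{proof}[Proof of Proposition~\ref{pr:struct}]
We can write $\K=\sum_{k\le m}A_k\otimes B_k$ with symmetric $B_k$. Hence $\K^\Gamma=\K$, and $(P\otimes Q)\K$ is the partial transpose of $(P\otimes I)\K(I\otimes Q)$. It is therefore enough to obtain
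\begin{equation}\label{eq:goal}
\|(P\otimes I)L(I\otimes Q)\|\le2\nu .
\end{equation}
We give one construction for each of the two corank bounds. In both, $B$ comes from Lemma~\ref{le:scale} applied to the range $\mathcal L$ of $L$, and $Q$ is the projection onto $\ker(I-B)$. Thus $BQ=QB=Q$, and the corank of $Q$ is at most $\rho/\theta$.

\textbf{Corank $2\rho$.} Take $\theta=1/2$. Write
\[
\tilde L=(I\otimes B)L(I\otimes B)=\sum_ih_i|E_i\rangle\langle E_i|,
\]
with $h_i>0$ and $(E_i)$ orthonormal in $\mathcal LB$. Using $2h_ih_j\le h_i^2+h_j^2$, we get
\[
\langle\tilde L,\tilde L^\Gamma\rangle=\sum_{i,j}h_ih_j\tr\big((E_iE_j^\top)^2\big)
\le\sum_{i,j}h_i^2\|E_iE_j^\top\|^2
=\sum_ih_i^2\tr\Big(E_i\sum_jE_j^\top E_j\,E_i^\top\Big)\le\frac12\|\tilde L\|^2 .
\]
Consequently $\|\tilde L-\tilde L^\Gamma\|^2=2\|\tilde L\|^2-2\langle\tilde L,\tilde L^\Gamma\rangle\ge\|\tilde L\|^2$. On the other hand, $\tilde L$ is within $\nu$ of $(I\otimes B)\K(I\otimes B)$, which is invariant under $\Gamma$. So $\|\tilde L\|\le2\nu$, and in particular $\|(I\otimes Q)L(I\otimes Q)\|\le2\nu$.

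Since $\K$ is symmetric and invariant under $\Gamma$, it is also invariant under exchanging the two sample indices. The same argument with rows and columns exchanged gives $P$ of corank at most $2\rho$ with $\|(P\otimes I)L(P\otimes I)\|\le2\nu$. For any orthogonal projection $\Pi$, we have $\|L^{1/2}\Pi L^{1/2}\|=\|\Pi L\Pi\|$. The Cauchy--Schwarz inequality now gives
\[
\|(P\otimes I)L(I\otimes Q)\|^2=\big\langle L^{1/2}(P\otimes I)L^{1/2},\,L^{1/2}(I\otimes Q)L^{1/2}\big\rangle\le4\nu^2 .
\]

\textbf{Corank $4\sqrt{m\rho}$.} Take $\theta=\sqrt{\rho/m}$, so that $Q$ has corank at most $\sqrt{m\rho}$. Write $X=L(I\otimes B)=\sum_i|V_i\rangle\langle E_i|$, where $(E_i)$ is an orthonormal basis of $\mathcal LB$. Set
\[
\Xi=\sum_iV_iV_i^\top,\qquad\mu=\nu^2/\sqrt{m\rho},\qquad A=(\Xi+\mu I)^{-1/2},\qquad X'=(A\otimes I)X .
\]
The realignment of $X'$ is $Z\mapsto\sum_iAV_iZE_i^\top$. The block row $[AV_1\ AV_2\ \cdots]$ has operator norm at most one, and $\sum_i\|ZE_i^\top\|^2\le\theta\|Z\|^2$. Hence $\|(X')^R\|_\op^2\le\theta$.

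Moreover, $X'$ is within $\nu/\sqrt\mu$ of $(A\otimes I)\K(I\otimes B)$, whose realignment has rank at most $m$. We bound the first $m$ singular values of $(X')^R$ by $\sqrt\theta$, and the others by the Eckart--Young theorem. If $\xi_l$ are the eigenvalues of $\Xi$, this gives
\[
\sum_l\frac{\xi_l}{\xi_l+\mu}=\|X'\|^2\le m\theta+\frac{\nu^2}\mu=2\sqrt{m\rho}.
\]
So at most $4\sqrt{m\rho}$ of the $\xi_l$ exceed $\mu$, and the others sum to at most $4\mu\sqrt{m\rho}=4\nu^2$. Let $P$ project onto the eigenvectors of the latter. Then $\|(P\otimes I)X\|^2=\tr(P\Xi)\le4\nu^2$. Multiplying on the right by $I\otimes Q$ gives~\eqref{eq:goal}.
\end{proof}

\section{Lower Bounds}

We prove the lower bounds in a form that also serves for random design.

\begin{lem}\label{le:core}
Let $\|F\|\ge1$, and let $\K\in\mathcal K_m$ have eigenvalues $\kappa_l$. Suppose that, for some $\alpha\in\R^{n\times p}$,
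\begin{equation}\label{eq:core}
\sum_l\min(\kappa_l^2,1)\le\eta,\qquad\|\alpha\|^2\le\eta,\qquad\|F-\K\alpha\|^2\le\eta .
\end{equation}
Then $\eta\gtrsim\mathcal A(F)$, and \eqref{eq:B} and~\eqref{eq:j} hold with $\eta$ in place of $\risk(\K,F)$.
\end{lem}

\begin{proof}
If $\eta<1$, then $\|\K\|_\op<1$, so $1\le\|F\|\le2\sqrt\eta$. At the cost of a factor $4$, we may therefore assume that $\eta\ge1$. Let $L$ be the spectral part of $\K$ for the eigenvalues $\kappa_l\ge1$. Proposition~\ref{pr:struct} applies with $\rho=\eta$ and $\nu=\sqrt\eta$. Decompose
\[
F=E+Z_0+Z_1,\qquad E=F-\K\alpha,\qquad Z_1=(P\otimes Q)\K\alpha .
\]
The rank of $Z_0=\K\alpha-P(\K\alpha)Q$ is at most the sum of the two coranks. Hence
\[
\|E\|\le\sqrt\eta,\qquad\rank Z_0\le\min\{4\eta,8\sqrt{m\eta}\},\qquad\|Z_1\|\le3\eta .
\]
For $J=\lfloor4\eta\rfloor$ we get $\tau_J\le4\eta$, and so $\mathcal A(F)\le8\eta$.

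Next, the singular value decomposition of the realignment gives $(P\otimes Q)\K=\sum_{k\le m}c_kA_k\otimes B_k$, with $\|A_k\|=\|B_k\|=1$, $c_k\ge0$ and $\sum_kc_k\le3\sqrt{m\eta}$. Thus
\[
Z_1=\big[\sqrt{c_1}A_1\ \cdots\ \sqrt{c_m}A_m\big]\ \mathrm{diag}(\alpha,\dots,\alpha)\ \big[\sqrt{c_1}B_1\ \cdots\ \sqrt{c_m}B_m\big]^\top .
\]
The product of the Frobenius norms of these three factors is at most $3m\eta$. We use the inequalities $s_{3i-2}(X_1X_2X_3)\le s_i(X_1)s_i(X_2)s_i(X_3)$ and $s_i(X)\le\|X\|/\sqrt i$, with $i=\lceil j/3\rceil$. They give
\begin{equation}\label{eq:decay}
s_j(Z_1)\lesssim m\eta\,j^{-3/2}\qquad\text{for all }j\ge1.
\end{equation}
In particular, the squared distance from $Z_1$ to rank $\lceil m\sqrt\eta\rceil$ is $O(\eta)$. So $\tau_J^2\lesssim\eta$ for some $J\lesssim m\sqrt\eta$, which proves~\eqref{eq:B}.

Finally, fix $j$. If $j\le24\sqrt{m\eta}$, then $\eta\gtrsim j^2/m$. Otherwise $i=\lceil j/3\rceil$ exceeds the rank of $Z_0$. Weyl's inequality and~\eqref{eq:decay} then give
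\[
s_j\le s_i(E)+s_i(Z_1)\lesssim\sqrt{\eta/j}+m\eta\,j^{-3/2}.
\]
Hence $\eta\gtrsim js_j^2$ or $\eta\gtrsim j^{3/2}s_j/m$. This proves~\eqref{eq:j}.
\end{proof}

\textbf{Lower bounds in Theorems~\ref{th:all} and~\ref{th:m}.} Take $\alpha=(I+\K)^{-1}F$, so that $F-\K\alpha=\alpha$. By~\eqref{eq:risk}, condition~\eqref{eq:core} holds with $\eta=4\risk(\K,F)$.

\medskip
\textbf{Lower bound in Theorem~\ref{th:power}.} For $J<h$, we have $\tau_J^2\ge\sum_{h\le j\le2h}s_j^2\gtrsim h^2$. Hence $\mathcal A(F)\gtrsim h$, which settles the case $m>h^{1/\gamma}$.

For $m\le h^{1/\gamma}$, let $u=m^{2/(2\beta+1)}$. Since $\gamma(2\beta+1)\ge2$, we have $u\le h$, and so $\lceil hu\rceil\le2h^2$. Applying~\eqref{eq:j} at $j=\lceil h\rceil$ gives $\risk\gtrsim h^2/m$. Applying it at $j=\lceil hu\rceil$ gives
\[
\risk\gtrsim h^2\min\{u^{1-2\beta},\ u^{3/2-\beta}/m,\ u^2/m\}=h^2m^{-\frac{4\beta-2}{2\beta+1}} .
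\]
The larger of these two bounds is $h^2/m^\gamma$.

\section{Matching Constructions}

Orthogonal changes of basis in $\R^n$ and $\R^p$ preserve both $\mathcal S_m$ and the risk. We may thus assume that $F=\sum_js_je_je_j^\top$, where $e_j$ denotes the $j$th basis vector of either space. We say that a kernel matrix is supported on an index set $\mathcal I$ if its range lies in the span of the $e_ie_j^\top$ with $i,j\in\mathcal I$.

For kernel matrices supported on disjoint sets, the risks on the corresponding parts of $F$ add up. An index that belongs to none of the sets contributes $s_j^2$. If $\Pi_{\mathcal I}$ is the coordinate projection, the kernel matrix $t\,\Pi_{\mathcal I}\otimes\Pi_{\mathcal I}$ fits the part of $F$ on $\mathcal I$ with a risk that tends to $|\mathcal I|^2$ as $t\to\infty$. We call this a \emph{direct fit}. A direct fit of the first $J$ indices proves that $R_1(F)\le\mathcal B(F)$.

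\subsection{Upper bound in Theorem~\ref{th:all}}

Fit each of the first $J$ indices directly with its own kernel, at total cost at most $J$. Let $F'=\sum_{j>J}s_je_je_j^\top$, and suppose that $\tau=\tau_J>0$. With independent uniform signs $\epsilon_j$, set
\[
a=\sum_{j>J}\epsilon_j\sqrt{s_j}\,e_j,\qquad\K_0=\E\big[(aa^\top)\otimes(aa^\top)\big]\in\mathcal S_\infty .
\]
Averaging over phases in this way is a familiar means of building separable states; see~\cite{VT99}. For distinct $i,j>J$,
\[
\K_0(e_ie_i^\top)=s_iF',\qquad\K_0(e_ie_j^\top)=s_is_j(e_ie_j^\top+e_je_i^\top).
\]
Therefore $\K_0F'=\tau^2F'$ and $\|\K_0\|^2\le3\tau^4$. The kernel matrix $\tau^{-3/2}\K_0$ has squared bias $\tau^2/(1+\sqrt\tau)^2\le\tau$ on $F'$, and variance at most $3\tau$. Hence $R_\infty(F)\le J+4\tau_J$.

\subsection{Coupling weak directions to strong ones}

\begin{lem}\label{le:gadget}
Let $\rho,b\ge1$ be integers and let $\ell,s>0$. Let $\mathcal I_0$ and $\mathcal I_1$ be disjoint index sets with $|\mathcal I_0|=\rho$ and $|\mathcal I_1|\le b\rho$. Suppose that $s_j\ge\ell$ on $\mathcal I_0$ and $s_j\le s$ on $\mathcal I_1$. Then some $\K\in\mathcal S_{2b+1}$, supported on $\mathcal I_0\cup\mathcal I_1$, fits the part of $F$ on this set with risk at most
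\[
\rho^2+2\rho^{3/2}b^{1/2}s\,(4+bs/\ell).
\]
\end{lem}

\begin{proof}
Label the elements of $\mathcal I_1$ by distinct pairs $(k,j)$, with $1\le k\le b$ and $j\in\mathcal I_0$. For unused pairs, set $s_{kj}=0$ and $e_{kj}=0$. For $t>0$, define $g=\sqrt{b/(2t\ell)}$ and
\[
z_{kj}^\pm=\sqrt{\ell/b}\;e_j\pm\sqrt{s_{kj}}\;e_{kj},\qquad
G_k^\pm=g\sum_{j\in\mathcal I_0}z_{kj}^\pm(z_{kj}^\pm)^\top,\qquad
D=\sum_{j\in\mathcal I_0}\sqrt{\frac{s_j-\ell}t}\;e_je_j^\top .
\]
Take $\K=D\otimes D+\sum_{k,\pm}G_k^\pm\otimes G_k^\pm$ and $\alpha=t\sum_{j\in\mathcal I_0}e_je_j^\top$.

\textbf{Bias.} We have $G_k^\pm\alpha G_k^\pm=\frac12\sum_jz_{kj}^\pm(z_{kj}^\pm)^\top$. The cross terms cancel in the sum over the two signs. So $\K\alpha$ is exactly the part of $F$ on $\mathcal I_0\cup\mathcal I_1$, and the squared bias is $\|(I+\K)^{-1}\K\alpha\|^2\le t^2\rho$.

\textbf{Variance.} Write $G_k^\pm=G_0\pm C_k+H_k$, where $G_0$ is the block on $\mathcal I_0$, $H_k$ is the block on $\mathcal I_1$, and $C_k$ consists of the two off-diagonal blocks. With $H=\sum_kH_k$, we have $\K=D\otimes D+2b\,G_0\otimes G_0+N$, where
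\[
N=2\Big(G_0\otimes H+H\otimes G_0+\sum_kC_k\otimes C_k+\sum_kH_k\otimes H_k\Big).
\]
The $C_k$ are mutually orthogonal, and so are the $H_k$. Moreover,
\[
\|G_0\|\,\|H\|\le\frac{s\rho\sqrt b}{2t},\qquad\|C_k\|^2\le\frac{s\rho}t,\qquad\|H_k\|^2\le\frac{bs^2\rho}{2t\ell}.
\]
Hence $\|N\|\le s\rho\sqrt b\,(4+bs/\ell)/t$. The operator $\K-N$ is supported on $\mathcal I_0$, so its rank is at most $\rho^2$. By the Eckart--Young theorem, the variance is at most $\rho^2+\|N\|^2$. Minimizing the sum of the two bounds over $t$ finishes the proof.
\end{proof}

\subsection{Upper bound in Theorem~\ref{th:power}}

Constants here may depend on $\beta,c_1,c_2$. We may assume that $h$ exceeds a constant, since otherwise $\K=0$ is good enough. We first take a real number $m\in[1,h^{1/\gamma}]$, and reach a risk $O(h+h^2/m^\gamma)$ with $O(m)$ kernels.

\textbf{Parameters.} Set
\[
u=m^{2/(2\beta+1)}\le h,\qquad i_*=\lfloor\log_2u\rfloor,\qquad\delta=\frac{3-2\beta}4,\qquad w=\max\{1,u^\delta\}=m^{(1-\gamma)/2}.
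\]
Then $1-\delta>0$ and $u^{1-\delta}=\sqrt m$. Since $\delta\ne0$, we also have $\sum_{i=0}^{i_*}2^{\delta i}\lesssim w$. For $0\le i\le i_*$, let
\[
\rho_i=\Big\lceil\frac{hw}m\,2^{(1-\delta)i}\Big\rceil,\qquad t_i=\rho_0+\dots+\rho_i,\qquad t_{-1}=0 .
\]
Summing geometric series gives
\begin{equation}\label{eq:ti}
t_i\lesssim i+1+\frac{hw}m2^{(1-\delta)i},\qquad t_{i_*}\lesssim h,\qquad\sum_i\rho_i^2\lesssim h+\frac{h^2}{m^\gamma}.
\end{equation}
In particular $t_{i_*}\le2h^2$, because $h$ is large. Put $J_0=\max\{t_{i_*},\lceil h\rceil\}\asymp h$ and $J_i=2^iJ_0$.

\textbf{Coupled indices.} For each $i$, apply Lemma~\ref{le:gadget} with
\[
\mathcal I_0=(t_{i-1},t_i],\qquad\mathcal I_1=(J_i,2J_i],\qquad b_i=\lceil J_i/\rho_i\rceil\le2J_i/\rho_i,
\]
omitting from $\mathcal I_1$ any index larger than $\min(n,p)$. All these sets are disjoint. Since $b_i\lesssim m2^{\delta i}/w$, the total number of kernels is $O(m)$.

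We can take $\ell=c_1\sqrt h(h/t_i)^\beta$ and $s=c_2\sqrt h(h/J_i)^\beta$. As $\beta\ge1$ and $t_i\le J_i$, we get
\[
4+\frac{b_is}\ell\lesssim1+\frac{J_i}{\rho_i}\Big(\frac{t_i}{J_i}\Big)^\beta\lesssim\frac{t_i}{\rho_i}.
\]
The risk at level $i$ is thus $O(\rho_i^2+t_is\sqrt{J_i})$, and $s\sqrt{J_i}\lesssim h2^{-(\beta-1/2)i}$. By~\eqref{eq:ti} and the identity $3/2-\beta=2\delta$, the sum over the levels is at most a constant times
\[
\sum_i\rho_i^2+h\sum_i(i+1)2^{-(\beta-1/2)i}+\frac{h^2w}m\sum_i2^{\delta i}\ \lesssim\ h+\frac{h^2}{m^\gamma}.
\]

\textbf{Remaining indices.} Split $(t_{i_*},J_0]$ into at most $\lceil m\rceil$ groups of size at most $\lceil J_0/m\rceil$, and fit each group directly. This costs $O(h+h^2/m)$. The indices beyond $2J_{i_*}\ge hu$ are not fitted. They cost $O(h^2u^{1-2\beta})$, which is $O(h^2/m^\gamma)$.

The construction uses at most $C_0m$ kernels, for some constant $C_0$. Given a budget of $m'\ge C_0$ kernels, we apply it with $m=\min\{m'/C_0,h^{1/\gamma}\}$. For $m'<C_0$, we use $R_1(F)\le\mathcal B(F)\lesssim h^2$, which follows by taking $J=\lceil h\rceil$. This completes the proof of Theorem~\ref{th:power}.

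\section{Learned Weights and Random Design}

\begin{proof}[Proof of Proposition~\ref{pr:learn}]
We use a standard covering argument. Let $D=np$ and $q=\lceil D(\|F\|+\sqrt D)\rceil$. Each entry of $S_d$ lies in $[-1,1]$. It is a ratio of polynomials in $d$ of degree at most $D$, with positive denominator $\det(I+\K_d)$. The comparisons of all entries with all the numbers $l/q$, for integers $|l|\le q$, are therefore determined by the signs of $k=D^2(2q+1)$ polynomials.

A family of $k$ real polynomials of degree at most $D$ in $M$ variables has at most $(CDk)^M$ sign patterns~\cite{War68,PR93}. Choose one $d\ge0$ for each pattern that occurs on $[0,\infty)^M$. This gives a set $\mathcal N$ with $\log|\mathcal N|\lesssim M\log(1+D+\|F\|)$. For every $d\ge0$, some $d'\in\mathcal N$ satisfies
\[
\|S_d-S_{d'}\|_\op\le D/q\le1/\E\|Y\| .
\]

The function $g_d(W)=\|S_d(F+W)-F\|$ is $1$-Lipschitz. By Gaussian concentration~\cite{BLM13}, $g_d-\E g_d$ is sub-Gaussian with variance proxy one. Hence $\E g_d\ge\risk(\K_d,F)^{1/2}-1$, and
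\[
\E\|S_{\hat d}Y-F\|\ge\E\min_{d\in\mathcal N}g_d-1\ge\inf_{d\ge0}\risk(\K_d,F)^{1/2}-2-\sqrt{2\log|\mathcal N|}.
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:random}]
Replace $K$ by $K/(n\lambda)$, so that $\|K(z,z)\|_\op\le1/2$. We work in $L^2(n\pi;\R^p)$, where $\|g\|^2=n\E\|g(x)\|^2$, and we write $\risk=\E\|\hat f-f\|^2$. Let $\Phi_z$ be evaluation at $z$ on the RKHS, let $\Phi_i=\Phi_{x_i}$, and let $\Phi$ be the natural map from the RKHS into $L^2(n\pi;\R^p)$. Set
\[
\K=\Phi\Phi^*,\qquad\Sigma=\Phi^*\Phi,\qquad\widehat\Sigma=\sum_i\Phi_i^*\Phi_i .
\]
Then $\K$ is the integral operator of $K$ with respect to $n\pi$, and it has finite trace. Also $\E\widehat\Sigma=\Sigma$ and $\hat f=\Phi(I+\widehat\Sigma)^{-1}\sum_i\Phi_i^*y_i$. We verify~\eqref{eq:core} for $\K$ and $f$.

\textbf{Bias.} Let $f^\circ=\sum_iK(\cdot,x_i)\alpha_i^\circ$ be the fit to the noiseless outputs, so that $\alpha_i^\circ=f(x_i)-f^\circ(x_i)$. Define $\alpha(z)=\E[\alpha_1^\circ\mid x_1=z]$. By exchangeability, $\E\hat f=\E f^\circ=\K\alpha$. Jensen's inequality gives
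\[
\|f-\K\alpha\|^2\le\E\|f-f^\circ\|^2\le\risk,\qquad\|\alpha\|^2\le a^2:=n\E\|\alpha_1^\circ\|^2 .
\]
Here $a$ is finite, since $\sum_i\|\alpha_i^\circ\|^2\le\sum_i\|f(x_i)\|^2$.

Let $f^\circ_{-1}$ be the noiseless fit without the first sample, and let $A=I+\sum_{i\ge2}\Phi_i^*\Phi_i$. The normal equations give $f^\circ(z)-f^\circ_{-1}(z)=\Phi_zA^{-1}\Phi_1^*\alpha_1^\circ$, which has norm at most $\|\alpha_1^\circ\|/2$. They also give
\[
f(x_1)-f^\circ_{-1}(x_1)=(I+\Phi_1A^{-1}\Phi_1^*)\alpha_1^\circ,
\]
which has norm at least $\|\alpha_1^\circ\|$. Since $x_1$ is independent of $f^\circ_{-1}$, we obtain
\[
a\le\big(\E\|f-f^\circ_{-1}\|^2\big)^{1/2}\le\sqrt\risk+a/2 .
\]
Hence $\|\alpha\|^2\le4\risk$.

\textbf{Variance.} For $0\le t\le1/2$ we have $(1+t)^{-1}\le1-2t/3$, and for $t\ge0$ we have $1-t\le(1+t)^{-1}$. Let $A\succeq I$ be fixed and let $X$ be random with $0\preceq X\preceq I/2$. We apply the first inequality to $A^{-1/2}XA^{-1/2}$, take expectations, and then apply the second. This gives $\E(A+X)^{-1}\preceq(A+\frac23\E X)^{-1}$. Using this for one sample at a time, we get
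\[
\E(I+\widehat\Sigma)^{-1}\preceq(I+\tfrac23\Sigma)^{-1}.
\]
Let $w_l$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\kappa_l>0$. The functions $\psi_l=\Phi w_l/\sqrt{\kappa_l}$ are orthonormal eigenfunctions of $\K$. The variable $\zeta_l=\sum_i\langle W_i,\psi_l(x_i)\rangle$ has $\E\zeta_l^2=1$, and
\[
\E\big[\zeta_l\langle\hat f-f,\psi_l\rangle\big]=1-\big\langle w_l,\E(I+\widehat\Sigma)^{-1}w_l\big\rangle\ge\frac{2\kappa_l}{3+2\kappa_l}\ge\frac25\min(\kappa_l,1).
\]
The Cauchy--Schwarz and Bessel inequalities yield $\sum_l\min(\kappa_l^2,1)\le\frac{25}4\risk$.

\textbf{Reduction to finite dimension.} Fix $\eta>\frac{25}4\risk$. Let $P_k$ be finite-rank orthogonal projections on $L^2(n\pi)$ that increase to the identity, and whose ranges contain the $p$ coordinates of $f$. In an orthonormal basis of such a range, $f$ is a matrix with singular values $s_j$. The compression $(P_k\otimes I)\K(P_k\otimes I)$ belongs to $\mathcal K_m$, its eigenvalues are at most those of $\K$, and it converges strongly to $\K$. So for large $k$, condition~\eqref{eq:core} holds for this compression and $(P_k\otimes I)\alpha$.

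Lemma~\ref{le:core} now gives the lower bounds of Theorems~\ref{th:all} and~\ref{th:m}. The lower bound of Theorem~\ref{th:power} was deduced from these alone, so it holds as well.
\end{proof}

\end{document}
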